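# On the Convergence of Stochastic Optimal Control by Iterated KL Minimisation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Rawlik, Toussaint and Vijayakumar that iterated KL divergence minimisation solves the stochastic optimal control problem. The values computed by the iteration decrease, so they converge. Their limit satisfies the Bellman inequality, since otherwise a probability density would grow geometrically on a set of positive measure. This argument needs no progress bound and no averaging over iterates, and it applies to both finite and infinite horizons. It also identifies the limiting cost exactly, on general state and control spaces. The result therefore extends to continuous problems whose optimal policy has infinite divergence from the initial one.**

## I. Introduction

A *stochastic optimal control* (SOC) problem asks for a policy of least expected cost. Rawlik, Toussaint and Vijayakumar [12] replace it by a sequence of *Kullback-Leibler* (KL) divergence minimisations, each solvable in closed form. Their main result is that the resulting policies become globally optimal. This is Theorem 4 of [12] for finite horizons, and Theorem 8 of its supplement for discounted infinite horizons.

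The proof in [12] fixes a comparison policy and bounds the change in divergence from it at each step. It sums these bounds to control an average cost, and then passes from the average to the last iterate. The infinite horizon needs a further induction over growing horizons.

Here these steps are replaced by one observation: the probability of a control that remains better than the current value would eventually exceed one. The convergence argument uses only the inequality $1+a\le e^a$, dominated convergence and Fatou's lemma. No result of [12] is assumed.

Finally, the statement needs some care. Theorem 4 of [12] assumes only that the initial policy has full support, but its proof uses that an optimal policy has finite divergence from the initial one. Full support does not imply this, and two examples below show that it is not sufficient by itself. We compute the limiting cost without either assumption, which determines exactly when the conclusion is true. We then deduce optimality both under the hypothesis used in [12] and, for regular problems, under full support.

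## II. Preliminaries

### A. Stochastic Optimal Control

The state space $\mathbb X$ and control space $\mathbb U$ are Borel subsets of Polish spaces, and a countable $\mathbb U$ carries the discrete topology. All functions and kernels are measurable. We are given an initial state $x_0$, transitions $P(dy|x,u)$ and costs $\mathcal C_t(x,u)\ge0$ for $t=0,\dots,T$.

A policy $\pi$ is a sequence of kernels $\pi_t(du|x)$, and $q_\pi$ is the law of its state and control trajectory. Angle brackets denote expectation, $\ll$ denotes absolute continuity, and $Pf(x,u)=\int f(y)P(dy|x,u)$. The cost to go satisfies

$$J^\pi_t=\langle \mathcal C_t+PJ^\pi_{t+1}\rangle_{\pi_t},\qquad J^\pi_{T+1}=0. \tag{1}$$

We write $J(\pi)=J_0^\pi(x_0)$ and $J^*=\inf_\pi J(\pi)$.

In the infinite horizon problem, $\mathcal C_t=\gamma^t\mathcal C$ with $\mathcal C\geq0$ bounded and $0\le\gamma<1$. There $J^\pi(x)$ denotes the total expected cost from $x$.

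### B. Regular Problems

Support is a topological notion, so a support hypothesis is useful only with some continuity. Call a problem *regular* if the Bellman equations

$$Q^*_t=\mathcal C_t+PV^*_{t+1},\qquad V_t^*=\inf_u Q^*_t,\qquad V^*_{T+1}=0 \tag{2}$$

have a measurable solution with each $Q_t^*(x,\cdot)$ upper semicontinuous. For the infinite horizon, we ask the same of a bounded solution of $Q^*=\mathcal C+\gamma PV^*$, $V^*=\inf_uQ^*$. In both cases, repeated substitution gives $V^*\le J^\pi$ for every $\pi$.

Every problem with countable $\mathbb U$ is regular. So is every finite horizon linear quadratic Gaussian problem, as $Q_t^*$ is then quadratic. So is every problem with bounded continuous costs and weakly continuous $P$: the Bellman operator then preserves bounded upper semicontinuous functions, and this class is closed under uniform limits.

### C. The KL Iteration

Fix $\eta>0$ and let $p_\pi=q_\pi\exp\{-\eta\sum_t\mathcal C_t\}$ be the unnormalised trajectory posterior. Starting from $\pi^0$, the iteration of [12] takes $\pi^n$ to be a minimiser over $\pi$ of

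$$\mathrm{KL}(q_\pi\|p_{\pi^{n-1}})=\mathrm{KL}(q_\pi\|q_{\pi^{n-1}})+\eta J(\pi). \tag{3}$$

In speaking of a sequence generated by (3), we understand that the first minimum is finite, since otherwise every policy would be a minimiser.

## III. Convergence of the Iterative Solutions

Both algorithms of [12] reweight the policy at each state according to

$$V^n=-\frac1\eta\log\big\langle e^{-\eta Q^n}\big\rangle_{\pi^{n-1}},\qquad \pi^n(du)=e^{\eta(V^n-Q^n(u))}\,\pi^{n-1}(du). \tag{4}$$

They differ only in the choice of $Q^n$. In the notation of [12], $\bar\Psi^n=-\eta V^n$ and $\Psi^n=\log\pi^n-\eta V^n$. To admit unbounded costs we allow the value $\infty$, with $e^{-\infty}=0$, and set $\pi^n=\pi^{n-1}$ at states where $V^n=\infty$.

Both convergence proofs rest on the following statement about a single state.

**Lemma 1.** *Let $Q^n:\mathbb U\to[0,\infty]$, and let $V^n$ and $\pi^n$ be given by (4).*

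*(a) $\langle Q^n\rangle_{\pi^n}\le V^n\le\langle Q^n\rangle_{\pi^{n-1}}$.*

*(b) If $V^1<\infty$, $V^n\downarrow V$ and $Q^n\downarrow Q$ pointwise, then $V\le Q(u)$ for $\pi^1$-almost every $u$.*

*Proof:* Supplementary Material, 1.1. ■

Part (a) will make the values decrease, and part (b) will give the Bellman inequality for their limit.

### A. Exact Updates - Finite Horizon

The minimiser of (3) is obtained by applying (4) backwards in time with

$$Q^n_t=\mathcal C_t+PV^n_{t+1},\qquad V^n_{T+1}=0, \tag{5}$$

and the minimum equals $\eta V_0^n(x_0)$. This standard closed form [6, 12] is derived in Lemma 5 for completeness.

*1) Convergence Analysis:* The limit can be found with no further hypothesis.

**Theorem 2.** *For any sequence generated by (3),*

$$J(\pi^n)\ \downarrow\ \inf\{J(\pi):q_\pi\ll q_{\pi^1}\}. \tag{6}$$

*Proof:* Supplementary Material, 1.2. ■

The reference policy is $\pi^1$ because the first update discards controls with $Q^1_t=\infty$. When there are none, as with bounded costs, $q_{\pi^1}$ and $q_{\pi^0}$ have the same null sets. If also $\mathbb U$ is countable and $\pi^0$ has full support, every policy competes in (6), and Theorem 4 of [12] is immediate. In general we have the following.

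**Corollary 3.** *$J(\pi^n)\to J^*$ under either of these conditions.*

*(i) Some optimal policy $\pi^*$ has $\mathrm{KL}(q_{\pi^*}\|q_{\pi^0})<\infty$.*

*(ii) Each $\pi_t^0(\cdot|x)$ has support $\mathbb U$, the problem is regular, and each $Q_t^1$ is finite $q_{\pi^0}$-almost surely. The last requirement holds whenever $J(\pi^0)<\infty$.*

*Proof:* Supplementary Material, 1.4. ■

Condition (i) is the one used in the proof of [12]. Condition (ii) covers continuous problems in which (i) fails. For instance, with cost $u^2$ and a uniform $\pi^0$ on $[-1,1]$, the only optimal policy is a point mass, whose divergence is infinite.

*2) Limits of the Support Condition:* Neither qualification in (ii) can be removed.

For regularity, take $T=0$, $\mathbb U=[0,1]$ and $\pi^0$ uniform. Let the cost be $0$ at $u=0$ and $1$ elsewhere. Then $\pi^n=\pi^0$, so $J(\pi^n)=1$ while $J^*=0$.

For finiteness, take $T=1$, $\eta=1$ and $\mathbb U=\{0,1\}$. At $x_0$, control $1$ costs $1$ and leads to a cost-free state. Control $0$ is free and leads to state $k\in\{1,2,\dots\}$ with probability $2^{-k}$. In state $k$, control $0$ is free and control $1$ costs $2^k$. Let $\pi_1^0(0|k)=\exp\{-2^k\}$, with $\pi^0$ uniform elsewhere. Then $V_1^1(k)\ge2^k-\log2$, so $Q_0^1(x_0,0)=\infty$. Hence $J(\pi^n)=1$ for all $n\ge1$, while $J^*=0$.

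### B. Asynchronous Updates - Infinite Horizon

The asynchronous algorithm, equation (14) of [12], starts from a stationary $\pi^0$ and a bounded $V^0$. It applies (4) with

$$Q^n=\mathcal C+\gamma PV^{n-1}. \tag{7}$$

*1) Convergence Analysis:* Write $\pi\ll\pi^0$ if $\pi_t(\cdot|x)\ll\pi^0(\cdot|x)$ for all $t$ and $x$.

**Theorem 4.** *For the stationary policies generated by (4) and (7), and every $x$,*

$$\lim_{n\to\infty}J^{\pi^n}(x)=\inf_{\pi\ll\pi^0}J^\pi(x). \tag{8}$$

*The same holds for the time-varying policies $\sigma^n=(\pi^n,\dots,\pi^1,\pi^0,\pi^0,\dots)$.*

*Proof:* Supplementary Material, 1.3. ■

Theorem 8 of [12] assumes that an optimal policy satisfies $\mathrm{KL}(\pi^*(\cdot|x)\|\pi^0(\cdot|x))<\infty$ for all $x$. This gives $\pi^*\ll\pi^0$, so that theorem follows from (8). The limit is also optimal when the problem is regular and $\pi^0$ has full support (Supplementary Material, 1.4).

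### C. Relation to Previous Work

*1) Divergence Bounds:* The analysis in [12] adapts the progress bounds of Kivinen and Warmuth [7], and similar sums underlie the analysis of policy mirror descent [15]. These arguments give a $1/n$ rate when the initial divergence is finite. The present argument gives no rate, but needs no such finiteness. Inequality (9) below is a statewise form of Lemma 11 of [12], proved here in one line. In [12] it feeds into the progress bound, whereas here we simply pass to the limit in it.

*2) Regularised Dynamic Programming:* For finite problems, update (7) and its variants are analysed in [1, 14] through averages of past values. Müller and Cayci [10] identify the corresponding continuous time flow with a regularisation path. Liu, Li and Wei [9] show, for a related iteration, that adding a constant to the initial value makes the values monotone without changing the policies. We borrow that device in Theorem 4, and Lemma 1(b) replaces the mirror descent estimate with which they combine it. That regularised methods reach only an optimum relative to the reference policy is known for vanishing temperature [5].

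*3) Multiplicative Updates:* The idea behind Lemma 1(b) is classical. It is the reason why the limit of an interior orbit of the replicator dynamics is a Nash equilibrium [4], and a similar argument is applied to finite control problems in [11]. The closest work on continuous spaces is that of Štrupl et al. [13] on reward-weighted regression, a different update. They also start from monotone values. They then use compactness and uniform convergence to obtain a weak limit of the policies in a quotient space. Here no limiting policy is needed, because the one-sided inequality from Fatou's lemma suffices.

*4) Majorisation:* Iteration (3) is treated as a majorise-minimise scheme in [2, 8]. That principle explains the descent of the cost, but does not by itself give global optimality.

## IV. Conclusion

Global convergence of iterated KL minimisation follows from two properties of exponential reweighting: it lowers the values, and it preserves total probability. The first gives a limit, and the second makes that limit a lower bound on the cost of every absolutely continuous policy. This proves the finite and infinite horizon results of [12] by one argument, and shows what the initial policy must satisfy for the limit to be optimal.

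---

# Supplementary Material

## 1 Proofs for the Main Text

### 1.1 Proof of Lemma 1 (cf. III)

(a) If $V^n=\infty$, all three terms are infinite. Otherwise (4) gives

$$\big\langle e^{\eta(Q^n-V^n)}\big\rangle_{\pi^n}\le1,\qquad\big\langle e^{\eta(V^n-Q^n)}\big\rangle_{\pi^{n-1}}=1 .$$

Apply $1+a\le e^a$ to each.

(b) The density of $\pi^n$ with respect to $\pi^1$ is $f_n=\prod_{k=2}^n e^{\eta(V^k-Q^k)}$. Its factors are positive $\pi^1$-almost everywhere, since $Q^k\le Q^1<\infty$ there. Where also $Q<V$, they tend to a limit greater than one, so $f_n\to\infty$. Fatou's lemma gives $\langle\liminf_n f_n\rangle_{\pi^1}\le1$, so this happens only on a null set. ■

### 1.2 Proof of Theorem 2 (cf. III-A)

Backward induction on $t$, using (1), (5) and Lemma 1(a), gives

$$J_t^{\pi^n}\le\langle Q^n_t\rangle_{\pi_t^n}\le V_t^n\le\langle Q^n_t\rangle_{\pi_t^{n-1}}\le J_t^{\pi^{n-1}}. \tag{9}$$

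Hence $V_t^n$ and $J_t^{\pi^n}$ decrease in $n$ to a common limit $V_t$, and $Q_t^n$ decreases as well.

Along $q_{\pi^1}$-almost every trajectory, all $V_t^1$ and $Q_t^1$ are finite. Indeed $V_0^1(x_0)$ is finite, and almost sure finiteness passes from $V^1_t$ to $Q_t^1$ by (4), and from $Q_t^1$ to $V_{t+1}^1$ by (5). On such trajectories $Q_t^n\downarrow\mathcal C_t+PV_{t+1}$ by dominated convergence. Lemma 1(b) therefore gives

$$V_t(x_t)\le\mathcal C_t(x_t,u_t)+PV_{t+1}(x_t,u_t)\qquad q_{\pi^1}\text{-almost surely}. \tag{10}$$

If $q_\pi\ll q_{\pi^1}$, then (10) also holds $q_\pi$-almost surely. Taking expectations and chaining over $t=0,\dots,T$ yields

$$\lim_nJ(\pi^n)=V_0(x_0)\le J(\pi).$$

Every $\pi^n$ with $n\ge1$ is itself such a policy, which proves (6). ■

### 1.3 Proof of Theorem 4 (cf. III-B)

For a kernel $\rho(du|x)$, let $B_\rho f=\langle\mathcal C+\gamma Pf\rangle_\rho$. This is a monotone $\gamma$-contraction on bounded functions, with fixed point $J^\rho$.

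Adding a constant $K$ to $V^0$ adds $\gamma^nK$ to $Q^n$ and $V^n$ and changes no policy. Taking $K$ large, we may assume $V^0\ge0$ and $B_{\pi^0}V^0\le V^0$. If $B_{\pi^{n-1}}V^{n-1}\le V^{n-1}$, then Lemma 1(a) gives

$$B_{\pi^n}V^{n-1}\le V^n\le B_{\pi^{n-1}}V^{n-1}\le V^{n-1}, \tag{11}$$

and so $B_{\pi^n}V^n\le V^n$ by monotonicity. By induction, $V^n$ decreases to some $V\ge0$. Iterating $B_{\pi^n}$ shows that $J^{\pi^n}\le V^n$.

Now $Q^n\downarrow\mathcal C+\gamma PV$. Since $Q^1$ is bounded, $\pi^1(\cdot|x)$ and $\pi^0(\cdot|x)$ have the same null sets. Lemma 1(b) gives, for every $x$,

$$V(x)\le\mathcal C(x,u)+\gamma PV(x,u)\qquad\text{for }\pi^0(\cdot|x)\text{-almost every }u. \tag{12}$$

If $\pi\ll\pi^0$, then $V\le B_{\pi_t}V$ for all $t$, and repeated substitution gives $V\le J^\pi$. As $\pi^n\ll\pi^0$,

$$V\le\inf_{\pi\ll\pi^0}J^\pi\le J^{\pi^n}\le V^n\downarrow V .$$

The same chain applies to $\sigma^n$, because $\sigma^n\ll\pi^0$ and $J^{\sigma^n}=B_{\pi^n}\cdots B_{\pi^1}J^{\pi^0}\le V^n$ by (11) and $J^{\pi^0}\le V^0$. ■

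### 1.4 Proof of Optimality of the Limit (cf. III-A & III-B)

*Corollary 3(i).* Take $n=1$ and $\pi=\pi^*$ in (13) below. The left side is finite, since $J(\pi^*)\le J(\pi^1)<\infty$. Thus $\mathrm{KL}(q_{\pi^*}\|q_{\pi^1})<\infty$, so $q_{\pi^*}\ll q_{\pi^1}$ and Theorem 2 applies. ■

The remaining two claims use the following fact. If an upper semicontinuous function is at least $c$ almost everywhere under a measure of full support, then it is at least $c$ everywhere. Indeed, the exceptional set is open and null, hence empty.

*Corollary 3(ii).* By (9), $Q_t^1\le\mathcal C_t+PJ_{t+1}^{\pi^0}$, whose mean under $q_{\pi^0}$ is at most $J(\pi^0)$. This proves the last sentence of (ii).

When each $Q_t^1$ is finite $q_{\pi^0}$-almost surely, the density $dq_{\pi^1}/dq_{\pi^0}$ is almost surely positive. Thus (10) holds under $q_{\pi^0}$. We show by backward induction that $V_t(x_t)\le V_t^*(x_t)$ almost surely under this law.

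Both sides vanish at $T+1$. Given the claim at $t+1$, (10) yields $V_t(x_t)\le Q_t^*(x_t,u_t)$ almost surely. For almost every $x_t$, the fact above extends this inequality to every control, which is the claim at $t$. Hence $\lim_nJ(\pi^n)=V_0(x_0)\le V_0^*(x_0)\le J^*$. ■

*Regular infinite horizon problems with full support.* Let $d=\sup_x(V-V^*)(x)$, which is finite. By (12), $V(x)\le Q^*(x,u)+\gamma d$ for almost every $u$, and hence for every $u$. Thus $d\le\gamma d$, so $d\le0$. It follows that $V\le V^*\le J^\pi$ for every policy $\pi$. ■

## 2 Closed Form of the Minimiser

**Lemma 5.** *Let $\pi^n$ be defined by (4) and (5). For every policy $\pi$,*

$$\mathrm{KL}(q_\pi\|q_{\pi^{n-1}})+\eta J(\pi)=\mathrm{KL}(q_\pi\|q_{\pi^n})+\eta V_0^n(x_0). \tag{13}$$

*Consequently, every sequence generated by (3) has the trajectory laws $q_{\pi^n}$.*

*Proof.* At each time and state,

$$\mathrm{KL}(\pi_t\|\pi_t^{n-1})+\eta\langle Q_t^n\rangle_{\pi_t}=\mathrm{KL}(\pi_t\|\pi_t^n)+\eta V_t^n. \tag{14}$$

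If $\pi_t\ll\pi_t^{n-1}$ and $Q_t^n$ is finite $\pi_t$-almost everywhere, this follows by taking the logarithm of the density in (4) and integrating against $\pi_t$. Otherwise both sides are infinite.

Let $k_t^m$, $c_t$ and $v_t$ be the means under $q_\pi$ of $\mathrm{KL}(\pi_t(\cdot|x_t)\|\pi_t^m(\cdot|x_t))$, $\eta\mathcal C_t(x_t,u_t)$ and $\eta V_t^n(x_t)$. Averaging (14) gives $k_t^{n-1}+c_t+v_{t+1}=k_t^n+v_t$, with $v_{T+1}=0$. Backward induction, which only adds terms in $[0,\infty]$, gives

$$\sum_{s=t}^T(k_s^{n-1}+c_s)=\sum_{s=t}^Tk_s^n+v_t .$$

At $t=0$ this is (13), by the chain rule $\mathrm{KL}(q_\pi\|q_{\pi^m})=\sum_tk_t^m$ for relative entropy [3].

The minimum of (3) is therefore $\eta V_0^n(x_0)$. It is finite for $n=1$ by II-C. For later $n$ it is at most $\eta J(\pi^{n-1})$, which is at most the preceding minimum. The minimisers are thus exactly the policies with $q_\pi=q_{\pi^n}$. Since (3) depends on $\pi^{n-1}$ only through its trajectory law, the last assertion follows by induction. ■
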